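\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\aJH}{\alpha_{\mathrm{JH}}}

\title{A Short Proof of Global Attraction for the Kernel Map\\of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinitely wide random network, the similarity between two inputs evolves with depth by iterating a scalar kernel map. Joudaki and Hofmann stated that, for every normalized nonlinear activation, this iteration has a globally attracting fixed point, with an explicit rate in each of four cases. We give a one-page proof based on the divided difference of the kernel map. When the fixed point is below one, a single potential contracts on all of $(-1,1)$, so centered and uncentered activations, and positive and negative similarities, are handled together. We obtain the qualitative claims and the first three rates exactly as stated. The fourth inequality is false as stated, and we give a quadratic counterexample. Our argument proves two corrected forms of it. One keeps the original prefactor and has the sharp rate $1/(2-\kappa'(\rho^*))$. The other keeps the original rate and has a larger explicit prefactor.
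\end{abstract}

\section{Introduction}
A deep network at initialization gradually loses track of how similar its inputs were. In the infinite-width limit, this loss is described by a recursion $\rho_{\ell+1}=\kappa(\rho_\ell)$, in which $\rho_\ell$ is the similarity at layer $\ell$ and the map $\kappa$ is determined by the activation. The main theorem of \citet{joudaki2024} identifies the limit $\rho^*$ of the recursion and bounds the distance to it at every depth.

Most of their proof concerns the case $\rho^*<1$. For $\rho^*=0$, it invokes a theorem of \citet{joudaki2023}. For $0<\rho^*<1$, it cuts the interval at $0$ and $\rho^*$ and treats the pieces by an alternating series, a derivative bound, and a Taylor expansion at $\rho^*$. It then follows trajectories from one piece to another, and finally establishes positivity, uniqueness, and existence of the fixed point. This suggests a question: \emph{Is there one quantity that contracts at every layer, wherever the sequence starts?}

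We show that
\begin{equation}\label{eq:potential}
V(\rho)=\frac{|\rho-\rho^*|}{1-\max\{|\rho|,\rho^*\}}
\end{equation}
is such a quantity, and that its contraction follows from the monotonicity of one power series.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a short, self-contained proof of the global convergence theorem. It needs neither a separate result for centered activations nor a subdivision of the interval.
\item We show that the fourth inequality of the original theorem fails, even up to a constant factor, and we locate the error.
\item We prove the two natural corrections of that inequality by the same one-step estimate, and show that their rates are sharp.
\end{itemize}

\section{Related works}
The depth dynamics of correlations were studied in the mean-field analyses of \citet{poole2016} and \citet{schoenholz2017}, and more recently by \citet{combette2026}. \citet{daniely2016} expressed the kernel map through Hermite coefficients and showed that its iterates converge to a constant on $(-1,1)$. \citet{agarwal2020} proved quantitative versions, including exponential convergence after an initial number of layers when the limit is below one. Their analysis also treats several ranges of $\rho$ separately, and it does not state the bounds considered here.

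The closest works are \citet{joudaki2023}, who introduced the potential $|\rho|/(1-|\rho|)$ in this setting for centered activations, and \citet{joudaki2024}, who use $(\rho-\rho^*)/(1-\rho)$ on $[\rho^*,1)$. Our potential extends both. The constant $1/(2-\kappa'(\rho^*))$ is what the latter paper's calculation gives on $[\rho^*,1)$ once a slip is corrected (Remark~\ref{rem:slip}). Our treatment of $\rho^*=1$ is a condensed form of theirs. Throughout, we refer to the arXiv text of their paper, which we have not compared with the proceedings version.

\citet{liang2020} observed that a normalized kernel map is the generating function of a Galton--Watson process. From this viewpoint, $\rho^*$ is the extinction probability, and both its existence and the domination of a series by its values at positive arguments are classical \citep{athreya1972}. Bounding iterates through fractional linear functions is also classical \citep{agresti1974}. \citet{sagitov2014,sagitov2015} developed divided differences of generating functions under the name \emph{tail generating functions}. The monotonicity we use appears, in different notation, in the proof of Lemma~6 of \citet{sagitov2015}, and Theorem~3 there compares the distances to the two fixed points in continuous time.

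What we add is the truncation $\max\{|\rho|,\rho^*\}$ in \eqref{eq:potential}, which turns these ingredients into a single discrete-time estimate on the whole interval, together with the correction of the fourth case. We use no convergence result from these works.

\section{Preliminaries}
Let $\phi:\R\to\R$ satisfy $\E\phi(X)^2=1$ for $X\sim\mathcal N(0,1)$. We call $\phi$ \emph{nonlinear} if it does not agree almost everywhere with an affine function.

\begin{definition}
For $\rho\in[-1,1]$, the \emph{kernel map} is $\kappa(\rho):=\E\phi(X)\phi(Y)$, where $X,Y$ are jointly Gaussian with mean zero, variance one, and covariance $\rho$. The \emph{kernel sequence} started at $\rho_0$ is given by $\rho_{\ell+1}=\kappa(\rho_\ell)$.
\end{definition}

In the mean-field regime, $\rho_\ell$ is the average inner product of two hidden representations at layer $\ell$ of a multilayer perceptron. The theorem concerns only the deterministic sequence, so no width limit enters the proof. A fixed point is \emph{stable} if sequences that start sufficiently close to it remain in any prescribed neighborhood of it.

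\section{Hermite expansion and divided differences}
We use the standard fact that the normalized Hermite polynomials, defined by
\[
e^{tx-t^2/2}=\sum_{k\ge0}\frac{t^k}{\sqrt{k!}}\,\he_k(x),
\]
form an orthonormal basis of $L^2$ under the standard Gaussian measure \citep[Chapter~11]{odonnell2014}. Write $\phi=\sum_k c_k\he_k$ and $p_k:=c_k^2$, so that $\sum_kp_k=1$. The next lemma is well known \citep{daniely2016}; Appendix~\ref{sec:proofs} includes a proof.

\begin{lemma}\label{lem:series}
For all $\rho\in[-1,1]$, we have $\kappa(\rho)=\sum_{k\ge0}p_k\rho^k$.
\end{lemma}

We abbreviate
\[
\nu:=\sum_{k\ge2}p_k=1-\kappa(0)-\kappa'(0),\qquad m:=\kappa'(1)=\sum_{k\ge1}kp_k\in[0,\infty].
\]
Nonlinearity means exactly that $\nu>0$.

\begin{definition}
For $|x|<1$ and $|y|\le1$, the \emph{divided difference} of $\kappa$ is
\[
D(x,y):=\sum_{k\ge1}p_k\,(x^{k-1}+x^{k-2}y+\dots+y^{k-1})=\sum_{i,j\ge0}p_{i+j+1}\,x^iy^j .
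\]
\end{definition}

The absolute values of the terms in the double series sum to at most $1/(1-|x|)$. The series is symmetric and has nonnegative coefficients. Factoring $x^k-y^k$ gives
\begin{equation}\label{eq:divided}
\kappa(x)-\kappa(y)=(x-y)D(x,y),\qquad D(x,x)=\kappa'(x).
\end{equation}
For nonlinear $\phi$, the triangle inequality gives
\begin{equation}\label{eq:dominate}
|\kappa(x)|\le\kappa(r)<1,\qquad |D(x,y)|\le D(r,y)\qquad\text{if } |x|\le r<1,\ 0\le y\le1 .
\end{equation}
In particular, a kernel sequence that starts in $(-1,1)$ stays there.

\section{Global convergence of the kernel sequence}

\begin{theorem}\label{thm:main}
Let $\phi$ be nonlinear, with $\kappa(1)=1$. There is a stable fixed point $\rho^*\in[0,1]$ to which the kernel sequence converges from every $\rho_0\in(-1,1)$. Any other fixed point is $1$ or $-1$ and is unstable. The following bounds hold for all $\rho_0\in(-1,1)$ and $\ell\ge0$.
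\begin{enumerate}
\item If $\kappa(0)=0$, then $\rho^*=0$, $\kappa'(0)<1$, and
\[
\frac{|\rho_\ell|}{1-|\rho_\ell|}\le\frac{|\rho_0|}{1-|\rho_0|}\,\alpha^\ell,\qquad \alpha=\frac1{2-\kappa'(0)}.
\]
\item If $\kappa(0)>0$ and $\kappa'(1)<1$, then $\rho^*=1$ and
\[
|\rho_\ell-1|\le|\rho_0-1|\,\alpha^\ell,\qquad\alpha=\kappa'(1).
\]
\item If $\kappa(0)>0$ and $\kappa'(1)=1$, then $\rho^*=1$ and
\[
|\rho_\ell-1|\le\frac{|\rho_0-1|}{\ell\alpha|\rho_0-1|+1},\qquad\alpha=1-\kappa(0)-\kappa'(0)>0.
\]
\item If $\kappa(0)>0$ and $1<\kappa'(1)\le\infty$, then $0<\rho^*<1$, $0<\kappa'(\rho^*)<1$, and
\begin{align}
|\rho_\ell-\rho^*|&\le\frac{|\rho_0-\rho^*|}{1-|\rho_0|}\,\alpha^\ell
&&\text{for }\alpha=\frac1{2-\kappa'(\rho^*)},\label{eq:4a}\\
|\rho_\ell-\rho^*|&\le\frac{|\rho_0-\rho^*|}{(1-|\rho_0|)^{1/\alpha}}\,\alpha^\ell
&&\text{for every }\alpha\in[\kappa'(\rho^*),1).\label{eq:4b}
\end{align}
\end{enumerate}
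\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\paragraph{Implications.}
Apart from the inequalities in case~4, this is Theorem~1 of \citet{joudaki2024}, with the same hypotheses and constants. In case~4, they state the inequality in \eqref{eq:4a} with $\alpha$ replaced by
\[
\aJH:=\max\left\{1-\kappa(0),\ \kappa'(\rho^*),\ \frac{1-\rho^*}{2-\kappa'(\rho^*)}\right\}.
\]
That statement is false (Section~\ref{sec:sharp}), so either the rate or the prefactor has to change. Bound \eqref{eq:4a} retains their prefactor. Since $\aJH\in[\kappa'(\rho^*),1)$, bound \eqref{eq:4b} retains their rate. In particular, their conclusion $|\rho_\ell-\rho^*|=O(\aJH^\ell)$ holds for each fixed $\rho_0$. Their inequality itself follows from \eqref{eq:4a} whenever $1-\kappa(0)\ge1/(2-\kappa'(\rho^*))$.

\paragraph{Key insights.}
Suppose $\rho^*<1$, and put $r=\max\{|\rho|,\rho^*\}$. One layer multiplies the numerator of $V(\rho)$ by at most $D(r,\rho^*)\le1$, and its denominator by at least $D(r,1)$. The difference between these two factors is a power series in $r$ with nonnegative coefficients. It is therefore smallest at $r=\rho^*$, where it equals $1-\kappa'(\rho^*)$. Thus the local gap at the fixed point controls the whole interval. Neither the sign of $\rho$ nor its position relative to $\rho^*$ matters.

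\section{Sharpness and a counterexample}\label{sec:sharp}
A sequence that starts close to $1$ needs many layers to move away. A prefactor proportional to $1/(1-|\rho_0|)$ can absorb this delay only if the rate is slow enough.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $1<\kappa'(1)<\infty$, and that $C,\alpha>0$ satisfy
\[
|\rho_\ell-\rho^*|\le C\,\frac{|\rho_0-\rho^*|}{1-|\rho_0|}\,\alpha^\ell\qquad\text{for all }\rho_0\in(-1,1),\ \ell\ge0 .
\]
Then $\alpha\ge1/\kappa'(1)$. If $\phi$ is quadratic, this says that $\alpha\ge1/(2-\kappa'(\rho^*))$.
\end{proposition}

\paragraph{Implications.}
For $\gamma\in(0,1)$, consider
\[
\phi=\sqrt{\gamma/2}+\sqrt{1-\gamma/2}\;\he_2,\qquad \kappa(\rho)=\frac\gamma2+\Big(1-\frac\gamma2\Big)\rho^2 .
\]
This activation falls under case~4, with $\rho^*=\gamma/(2-\gamma)$, $\kappa'(\rho^*)=\gamma$, and $\kappa'(1)=2-\gamma$. Hence, for every value of $\kappa'(\rho^*)$, there is an activation for which the rate in \eqref{eq:4a} is optimal.

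Taking $\gamma=4/5$ gives $\kappa(\rho)=(2+3\rho^2)/5$, $\rho^*=2/3$, and
\[
\aJH=\max\left\{\frac35,\frac45,\frac5{18}\right\}=\frac45<\frac56=\frac1{\kappa'(1)} .
\]
So the original fourth inequality fails, and no constant factor restores it. Concretely, take $\ell=96$ and $\rho_0=1-\frac16(5/6)^{96}$. Since $1-\kappa(\rho)\le\frac65(1-\rho)$, we have $\rho_{96}-\rho^*\ge1/6$. The claimed upper bound is at most $2(24/25)^{96}$, which is at most $1/8$ because $(25/24)^{24}\ge2$.

The smallest rate $\kappa'(\rho^*)$ in \eqref{eq:4b} is optimal for every activation in case~4. Indeed, if $\rho_0\in(\rho^*,1)$, then $(\rho_{\ell+1}-\rho^*)/(\rho_\ell-\rho^*)=D(\rho_\ell,\rho^*)\to\kappa'(\rho^*)$.

\section{Discussion}
The four cases reduce to two. When $\kappa'(1)\le1$, it suffices to track the distance to $1$. When $\kappa'(1)>1$, one potential contracts everywhere, and centered activations are the instance $\rho^*=0$. The only properties of $\kappa$ involved are that its coefficients are nonnegative, sum to one, and are not all in degrees zero and one.

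The correction leaves intact the classification of activations by their limiting similarity. It concerns inputs that are nearly parallel, for which a bound must account both for the escape from $1$ and for the final approach to $\rho^*$. Bound \eqref{eq:4a} accounts for the escape in the rate, and bound \eqref{eq:4b} does so in the prefactor.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
The Gaussian moment generating function gives $\E e^{sX-s^2/2}e^{tY-t^2/2}=e^{\rho st}$. We may differentiate under the expectation because all exponential moments are finite. Applying $\partial_s^j\partial_t^k$ at $s=t=0$ yields $\E\he_j(X)\he_k(Y)=\rho^k\delta_{jk}$. This proves the formula for finite Hermite sums. The general case follows from their $L^2$ convergence to $\phi$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
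If $p_0=0$, then $m\ge p_1+2\nu=1+\nu>1$. So cases 2 and 3 correspond to $m\le1$, and cases 1 and 4 to $m>1$.

\medskip\noindent\textbf{Cases 2 and 3: $m\le1$.}
Put $e_\ell=1-\rho_\ell>0$. For $|x|<1$ and $k\ge2$, we have $1+x+\dots+x^{k-1}\le k-(1-x)$. Hence
\[
e_{\ell+1}=e_\ell\,D(\rho_\ell,1)\le e_\ell\,(m-\nu e_\ell).
\]
Thus $e_\ell\le m^\ell e_0$, which gives case~2. If $m=1$, then $e_{\ell+1}\le e_\ell/(1+\nu e_\ell)$. Thus $1/e_\ell\ge1/e_0+\ell\nu$, which gives case~3.

\medskip\noindent\textbf{Cases 1 and 4: $m>1$.}
The continuous function $t\mapsto D(t,1)$ equals $1-p_0$ at $t=0$ and tends to $m$ as $t\uparrow1$. Let $q$ be the first point of $[0,1)$ with $D(q,1)=1$. Then $q=0$ exactly when $p_0=0$, and $\kappa(q)=q$ by \eqref{eq:divided}. Set $\rho^*=q$ and $\gamma=\kappa'(q)$. The series
\[
G(t):=D(t,1)-D(t,q)=\sum_{i,j\ge0}p_{i+j+1}\,(1-q^j)\,t^i
\]
has nonnegative coefficients, and $G(0)\ge\nu(1-q)>0$. Therefore
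\begin{equation}\label{eq:gap}
G(r)\ge G(q)=1-\gamma>0\qquad\text{for } q\le r<1 .
\end{equation}

Fix $x\in(-1,1)$, and write
\[
r=\max\{|x|,q\},\qquad w(x)=1-r,\qquad A=D(r,q),\qquad B=D(r,1).
\]
Both $|\kappa(x)|$ and $q=\kappa(q)$ are at most $\kappa(r)$. So \eqref{eq:divided} and \eqref{eq:dominate} give
\begin{equation}\label{eq:step}
|\kappa(x)-q|\le A\,|x-q|,\qquad w(\kappa(x))\ge1-\kappa(r)=B\,w(x).
\end{equation}
Since $0\le A=D(q,r)\le D(q,1)=1$, inequality \eqref{eq:gap} gives
\begin{equation}\label{eq:AB}
B\ge A+1-\gamma\ge(2-\gamma)A .
\end{equation}
As $B>0$, we may divide the two estimates in \eqref{eq:step}. They show that $V(x)=|x-q|/w(x)$ satisfies
\[
V(\kappa(x))\le\frac{V(x)}{2-\gamma},\qquad\text{and hence}\qquad V(\rho_\ell)\le\frac{V(\rho_0)}{(2-\gamma)^\ell}.
\]
For $q=0$, this is case~1. For $q>0$, it gives \eqref{eq:4a}, because
\begin{equation}\label{eq:weights}
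\frac{w(\rho_\ell)}{w(\rho_0)}\le\frac{1-q}{\min\{1-|\rho_0|,\,1-q\}}\le\frac1{1-|\rho_0|}.
\end{equation}

For \eqref{eq:4b}, note that $q>0$ and $\nu>0$ imply $\gamma>0$, and let $\gamma\le\alpha<1$. Bernoulli's inequality and the first inequality in \eqref{eq:AB} give
\[
B^{1/\alpha}\ge1+\frac{B-1}{\alpha}\ge1+\frac{A-\gamma}{\alpha}\ge\frac A\alpha .
\]
By \eqref{eq:step}, each application of $\kappa$ therefore multiplies $|x-q|/w(x)^{1/\alpha}$ by at most $\alpha$. Iterating and using \eqref{eq:weights} proves \eqref{eq:4b}.

\medskip\noindent\textbf{Uniqueness and stability.}
In all four cases, the bounds show that $\rho^*$ is stable and attracts every point of $(-1,1)$. Any other fixed point must therefore be $\pm1$. It is unstable, since there are points arbitrarily close to it whose sequences converge to $\rho^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
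Let $\delta=(1-\rho^*)/2$. Given $\ell$, start from $\rho_0=1-\delta m^{-\ell}\in(\rho^*,1)$. Since $D(x,1)\le m$, we have $1-\rho_\ell\le m^\ell(1-\rho_0)=\delta$. Consequently,
\[
\delta\le\rho_\ell-\rho^*\le C\,\frac{2\delta}{\delta m^{-\ell}}\,\alpha^\ell=2C(\alpha m)^\ell .
\]
This holds for every $\ell$, so $\alpha m\ge1$. If $\phi$ is quadratic, then so is $\kappa$, and $1=D(\rho^*,1)=(\kappa'(\rho^*)+m)/2$. Hence $m=2-\kappa'(\rho^*)$.
\end{proof}

\begin{remark}\label{rem:slip}
In the range $\rho\ge\rho^*$, \citet{joudaki2024} write $\kappa(\rho)=\rho^*+\sum_{k\ge1}a_k(\rho-\rho^*)^k$ and evaluate the numerator $\sum_{k\ge1}a_k(1-\rho^*)^{k-1}$ as $1-\rho^*$. Its value is $(\kappa(1)-\rho^*)/(1-\rho^*)=1$. Correcting this changes the last entry of $\aJH$ to $1/(2-\kappa'(\rho^*))$. Bound \eqref{eq:4a} implies the inequality with this corrected maximum, and shows that its other two entries can be dropped.
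\end{remark}

\end{document}
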